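# Wrapping All ReLU Networks with One Spare Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor and graph convolutional ReLU networks are feed-forward networks whose weights are Kronecker products. We show that, with a separate bias for each neuron, this constraint costs exactly one neuron per layer. First, tensor networks with $N$ neurons per layer, of any shape, reproduce every feed-forward ReLU network of width $N-1$ exactly on compact sets, but not every network of width $N$. For graph networks with at least two channels, the same holds precisely when the nonnegative graph operator is invertible and primitive. Second, we determine the price in depth for tensors of each fixed order, up to constant factors and for every number of spare neurons. Finally, we classify the local linear models of both architectures. As consequences, the least rank of a linear map that matrix networks cannot compute is the least dimension of a nonsingular bilinear map, and we find the exact hidden shapes needed for universal approximation.

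**Keywords:** ReLU Networks, Tensor Neural Networks, Graph Neural Networks, Local Linear Models, Minimal Width

## 1 Introduction

Weight sharing makes a layer cheap by restricting what it can compute, and it is not obvious how much of the restriction survives in a deep network. Villani and McBurney (2023) unwrap graph and tensor networks into local linear models by writing each layer as a Kronecker product. They conclude that these architectures are no more expressive than feed-forward networks of matching dimension. We ask the converse. Which feed-forward networks can be *wrapped* into a given graph or tensor architecture, and which linear models can be unwrapped from one?

A product of Kronecker products is again a Kronecker product, so depth adds nothing to the weights alone. We show that switching off a single neuron, in varying bases, generates all linear maps on the remaining neurons. We then measure the depth this takes and describe what stays out of reach.

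**Related Work.** Unwrapping is due to Sudjianto et al. (2020). The closest simulation results factor a dense matrix into structured matrices and linearise the activations between them. This has been done with diagonal and circulant factors (Araujo et al., 2020), triangular, Toeplitz and Hankel factors (Liu et al., 2024), and diagonal plus low-rank factors, for which Chen et al. (2026) also find the optimal depth. That method needs the structured matrices to generate all matrices, which fails here. Other approaches enlarge the layer, by sums of Kronecker products (Hogue et al., 2022), whole spare channels in convolutional networks with shared biases (Hwang and Kang, 2022), or unbounded width in message passing (Loukas, 2020). We know of no earlier determination of the width lost to the Kronecker constraint.

Our mechanism has a relative in quantum control, where frequent projections make non-interacting controls universal on a subspace in the Zeno limit (Burgarth et al., 2014; Blumenthal et al., 2022). Our products are finite and exact. Theorem 3 is an analogue of the theorem of Erdos (1967) that every singular matrix is a product of idempotents.

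**Roadmap.** Section 2 fixes notation and states the wrapping theorems. Section 3 classifies local linear models, and Section 4 treats universal approximation. All proofs are in the Appendices.

## 2 Wrapping Geometric Neural Networks

We first express both architectures as constraints on a weight matrix, and then state how wide a feed-forward network each can hold. Throughout, $C$ and the constants in $O(\cdot)$ are absolute.

### 2.1 Preliminaries

A **scheme** is a set $\mathcal W$ of real $N\times N$ matrices. A **$\mathcal W$-network** of depth $L$ is a map
$$\mathcal N=T_L\circ\sigma\circ T_{L-1}\circ\dots\circ\sigma\circ T_1,\qquad T_l(x)=W_lx+b_l,\quad W_l\in\mathcal W,\quad b_l\in\mathbb R^N,$$
where $\sigma$ is the coordinatewise ReLU. Feed-forward networks of width $w$ have the scheme $\mathbb R^{w\times w}$, with narrower inputs, outputs and layers padded by zeros. After vectorisation, the two architectures of Villani and McBurney (2023) have the following schemes.

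- The **tensor scheme** of shape $a_1\times\dots\times a_k$ consists of all $A_1\otimes\dots\otimes A_k$ with $A_i\in\mathbb R^{a_i\times a_i}$. We assume $k\ge2$ and $a_i\ge2$, and write $N=\prod_i a_i$ and $a=\max_i a_i$.
- The **graph scheme** with $n\ge2$ nodes and $d\ge2$ channels consists of all $A\otimes W$ with $W\in\mathbb R^{d\times d}$. The graph operator $A\in\mathbb R^{n\times n}$ is fixed, and we assume it is entrywise nonnegative. Here $N=nd$.

As in their definitions, each neuron has its own bias. This is essential to our constructions.

A **mask** is a diagonal $0/1$ matrix, and a **word** of length $L\geq 1$ is a product
$$W_LD_{L-1}W_{L-1}\cdots D_1W_1$$
with $W_l\in\mathcal W$ and masks $D_l$. On each activation region a network is affine. Its linear part, which we call the **local linear model**, is the word whose masks record the activation pattern.

**Definition 1 (Wrapping).** A scheme *wraps width $w$ with overhead $\delta$* if there are linear maps $E:\mathbb R^w\to\mathbb R^N$ and $R:\mathbb R^N\to\mathbb R^w$ with the following property. For every feed-forward network $\mathcal N$ of width $w$ and depth $L$, and every compact $K\subset\mathbb R^w$, some $\mathcal W$-network $\mathcal N'$ of depth at most $\delta L$ satisfies
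$$R\,\mathcal N'(Ex)=\mathcal N(x)\qquad\text{for all }x\in K.$$
We write $\delta(w)$ for the least such integer, or $\infty$ if there is none.

Our lower bounds allow arbitrary $E$ and $R$. In our constructions, $E$ pads with zeros and $R$ discards the padding.

Let $H\subset\mathbb R^N$ be a coordinate subspace with projection $P$. The **compression** of a matrix $M$ is $PM|_H$. The **cost** of a linear map of $H$ is the least length of a word having it as compression. Since $P$ is a mask, the cost of a product is at most the sum of the costs.

**Lemma 1 (Reduction to Words).**

1. On any compact set, every word is computed by a network whose depth is the length of the word. Thus the local linear models of a scheme are exactly its words.
2. If every invertible map of $H$ has cost at most $\delta$, then every linear map of $H$ has cost at most $2\delta$, and $\delta(w)\le2\delta$ for $w\le\dim H$.
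3. If $E$ and $R$ wrap width $w$ with overhead $\delta$, then every $w\times w$ matrix equals $RME$ for a word $M$ of length at most $\delta$.

### 2.2 Wrapping into Tensor and Graph Neural Networks

**Theorem 1 (Wrapping into a Tensor Network).** For every shape, $\delta(N)=\infty$ and
$$\frac{N^2}{32\sum_i a_i}\;\le\;\delta(N-1)\;\le\; C\,\frac{N^2}{\sum_i a_i}.$$
For every $1\le w<N$, with $\mu=\min(a,N-w)$,
$$\frac{w^2}{18k\,a\mu}\;\le\;\delta(w)\;\le\; C\left(1+\frac{w^2}{a\mu}\right).$$

For example, layers $X\mapsto\sigma(A_1XA_2^T+b)$ on $a\times a$ matrices have $\delta(a^2-s)=\Theta(a^3/s)$ for $1\le s\le a$. With $a$ spare neurons, they reproduce a dense layer using the same number of parameters up to a constant factor.

The construction loads a few values into the spare neurons and then erases them with a mask in another Kronecker basis. Erasing them adds those values, with chosen coefficients, to the other neurons. These additions suffice for Gaussian elimination.

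The graph case is harder, because every layer applies $A$ and no layer can undo it. Recall that $A$ is **primitive** if some power of it is entrywise positive, in which case all higher powers are too.

**Theorem 2 (Wrapping into a Graph Network).** For every graph scheme, $\delta(N)=\infty$. Moreover, $\delta(N-1)<\infty$ if and only if $A$ is invertible and primitive, and in that case
$$n^2d/7\;\le\;\delta(N-1)\;\le\; Cn^5d .$$
If in addition $A^\gamma$ is positive and $A^{-1},A^{-\gamma},A^{-\gamma-1}$ have no zero entries, then $\delta(N-1)\le C\gamma n^2d$.

Let $B$ be the adjacency matrix of a connected undirected graph. The operator of Kipf and Welling (2017), a diagonal rescaling of $I+B$, qualifies exactly when $-1$ is not an eigenvalue of $B$.

For all but finitely many $\varepsilon>0$, the operator $A=I+\varepsilon B$ also meets the additional condition, with $\gamma$ the diameter. Indeed, $(A^{-r})_{uv}$ is rational in $\varepsilon$, with leading Taylor term $\binom{-r}{\ell}(B^\ell)_{uv}\varepsilon^\ell\neq0$, where $\ell$ is the distance from $u$ to $v$. For these operators the overhead is $\Theta(n^2d)$ on graphs of bounded diameter.

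The spare neuron cannot be removed by allowing approximation.

**Proposition 1 (Rigidity at Full Width).** In either scheme, an invertible linear map of $\mathbb R^N$ that is a uniform limit of networks on a ball is a Kronecker product.

We leave open the factor $k$ between the general bounds in Theorem 1, and the exact dependence on the graph in Theorem 2. The depth lower bounds are obtained from a single dense layer, so they do not exclude savings across many layers. We do not bound the size of the weights.

## 3 Local Linear Models of Geometric Neural Networks

We now let the input occupy all $N$ neurons. The network has no spare neuron until it discards a direction of its input, and only certain directions can be discarded first. This condition and its transpose turn out to be the only obstructions.

### 3.1 Kernel Conditions

A **rank-one tensor** is a nonzero vector $u_1\otimes\dots\otimes u_k$.

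**Theorem 3 (Local Linear Models of a Tensor Network).** A matrix $M\in\mathbb R^{N\times N}$ is a local linear model of the tensor scheme if and only if it is a Kronecker product $A_1\otimes\dots\otimes A_k$, or each of $\ker M$ and $\ker M^T$ contains a rank-one tensor.

**Theorem 4 (Local Linear Models of a Graph Network).** Let $A$ be invertible and primitive. A matrix $M$ is a local linear model of the graph scheme if and only if $M=A^t\otimes W$ for some $t\ge1$ and some $W$, or
$$M\,(A^{-t}e_u\otimes p)=0\qquad\text{and}\qquad(e_v^TA^{-t'}\otimes q^T)\,M=0$$
for some nodes $u,v$, integers $t,t'\ge1$ and nonzero $p,q\in\mathbb R^d$.

### 3.2 The First Missing Rank

A bilinear map $\beta:\mathbb R^{a_1}\times\mathbb R^{a_2}\to\mathbb R^r$ is **nonsingular** if $\beta(x,y)=0$ forces $x=0$ or $y=0$. Let $\rho(a_1,a_2)$ be the least $r$ for which one exists.

**Corollary 1 (First Missing Rank).** For shape $a_1\times a_2$, every $N\times N$ matrix of rank less than $\rho(a_1,a_2)$ is a local linear model, and some matrix of rank $\rho(a_1,a_2)$ is not.

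This threshold is a classical topological quantity. Hopf (1941) proved that $\rho(a,a)\ge2^{\lceil\log_2a\rceil}$. By Bott and Milnor (1958) and Kervaire (1958), $\rho(a,a)=a$ exactly when $a\in\{1,2,4,8\}$. Thus octonion multiplication gives a linear map of rank $8$ that no network of shape $8\times8$ computes on any open set, at any depth. Networks of shape $9\times9$ compute every linear map of rank at most $15$ on any compact set.

## 4 Universality

Wrapping transfers approximation theorems from feed-forward networks to the two architectures. In this section the factors of the first and last layers may be rectangular. A family of scalar-valued networks is **universal** if it is uniformly dense in the continuous functions on the unit cube of its input space.

**Corollary 2 (Minimal Universal Architectures).**

1. Tensor networks with input shape $c_1\times\dots\times c_k$, where $c_i\ge2$, and hidden shape $a_1\times\dots\times a_k$ are universal if and only if $a_i\ge c_i$ for all $i$, with at least one strict inequality.
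2. Let $A$ be invertible and primitive. Graph networks with $c$ input channels, $d$ hidden channels and one output channel, read at a fixed node, are universal if and only if $d\ge c+1$.

## Appendix A. Proof of the Reduction to Words

*Proof of Lemma 1.* (1) We use the standard device of large biases. Suppose a layer receives $z+c$, where $z$ ranges over a compact set and $c$ is constant. With bias $b=-Wc+\lambda(2D-I)\mathbf 1$ and $\lambda$ large,
$$\sigma(W(z+c)+b)=DWz+\lambda D\mathbf 1 .$$
Iterate, and cancel the last constant with the output bias.

(2) Every linear map of $H$ has the form $gDg'$ with $g,g'$ invertible and $D$ a mask on $H$. Extend $D$ by zeros and place it between words for $g$ and $g'$. This gives cost at most $2\delta$.

To reproduce $z\mapsto\sigma(Wz+b)$ on a compact subset of $H$, apply (1) to a word with compression $W$. Add $b$ to its last bias on $H$, and make that bias very negative on the other coordinates. The next ReLU then outputs $\sigma(Wz+b)\in H$. Concatenate these blocks, omitting the ReLU after the last one.

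(3) Wrap a linear map on a ball. The preimages under $E$ of the activation regions are finitely many convex sets covering the ball. One of them meets the ball in a set with interior, and we compare linear parts there. ∎

Both constructions use the following form of Gaussian elimination. For a splitting $\mathbb R^p\oplus\mathbb R^q$, a **lower shear** is a map $(x,y)\mapsto(x,y+Xx)$, and an **upper shear** is the transpose of one.

**Lemma 2 (Shears).** If $1\le p\le q$, every $g\in SL_{p+q}(\mathbb R)$ is a product of at most $8q/p+6$ shears.

*Proof.* For $p=q$, six shears suffice (Urschel, 2023). Otherwise put $b=\min(p,q-p)$ and split the coordinates into blocks of sizes $p$, $q-b$, $b$. The last $b$ columns of $g$ form a matrix of rank $b$, with blocks $X_1,X_2,X_3$.

Multiply on the left by three shears. An upper shear gives $X_1$ rank $b$, a lower shear then makes $X_2=0$ and $X_3=I$, and an upper shear makes $X_1=0$. The result is
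$$\begin{pmatrix}I&0&0\\0&I&0\\Y_1&Y_2&I\end{pmatrix}(g'\oplus I_b),\qquad g'\in SL_{p+q-b}(\mathbb R).$$
The $Y_1$ part is a lower shear. Let $J\in\mathbb R^{b\times p}$ satisfy $JJ^T=I$. The $Y_2$ part is the commutator of the lower shear with block $J$ in position $(3,1)$ and the upper shear with block $J^TY_2$ in position $(1,2)$.

So eight shears reduce $q$ by $b$, and at most $q/p$ such steps reach $q=p$. ∎

## Appendix B. Proof of the Upper Bounds for Tensor Networks

Assume $a=a_1$. Write $\mathbb R^N=\mathbb R^a\otimes\mathbb R^{\mathcal I}$, where $\mathcal I=[a_2]\times\dots\times[a_k]$, and let $o=(1,\dots,1)\in\mathcal I$. Put
$$s=\min(N-w,\lfloor a/2\rfloor)\ge\mu/3,\qquad m=\max\bigl(2,\lceil(w+s)/a\rceil\bigr)\le|\mathcal I|.$$
Choose $\mathcal I'\subset\mathcal I$ of size $m$ containing $o$.

The neurons $(i,o)$ with $i\le s$ are **spare**, and those with $s<i\le2s$ form the **register**. Let $H$ be spanned by the non-spare neurons of $[a]\times\mathcal I'$, so $\dim H=ma-s\ge w$. Write its vectors as $(x,y)$, with $x\in\mathbb R^s$ the register and $y$ the other $ma-2s\ge s$ coordinates. Let $\pi$ be the projection of $\mathbb R^N$ onto the $y$ coordinates.

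**Step 1: moves.** A **move** is a matrix $I-Q_1\otimes\dots\otimes Q_k$ with each $Q_i$ idempotent. Diagonalising the $Q_i$ writes it as $gDg^{-1}$, with $g$ a Kronecker product and $D$ a mask. A product of two moves is therefore a word of length $3$.

Call $u\in\mathbb R^{\mathcal I}$ **anchored** if $u=u_2\otimes\dots\otimes u_k$ and every $u_i$ has first coordinate $1$. Then $ue_o^T$ is a Kronecker product of idempotents. Anchored vectors span $\mathbb R^{\mathcal I}$.

Let $u$ be anchored. Let $U\in\mathbb R^{a\times s}$ have row blocks $U_1,U_2,U_3$ of heights $s,s,a-2s$, with $U_1$ invertible. The $a\times a$ matrices
$$Q=\begin{pmatrix}I&U_1&0\\0&0&0\\0&0&0\end{pmatrix},\qquad Q'=\begin{pmatrix}I&0&0\\U_2U_1^{-1}&0&0\\U_3U_1^{-1}&0&0\end{pmatrix}$$
are idempotent. Applied to $(x,y)\in H$, the move $I-Q\otimes e_oe_o^T$ writes $-U_1x$ into the spare neurons and changes nothing else. The move $I-Q'\otimes ue_o^T$ then adds $Ux\otimes u$, which returns the spare neurons to zero. Hence
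$$(x,y)\longmapsto\bigl((I+U_2)x,\;y+\pi(Ux\otimes u)\bigr)\tag{1}$$
has cost at most $3$. Taking $u=e_o$ and $U_3=0$ shows that $(x,y)\mapsto(Gx,y)$ has cost at most $3$ for every $G$.

**Step 2: shears.** If $I+U_2$ is also invertible, we can restore the register after (1). So the lower shear
$$(x,y)\longmapsto\bigl(x,\;y+\pi(Ux\otimes u)\bigr)\tag{2}$$
has cost at most $6$. An arbitrary $U$ equals $U'+(U-U')$, and for generic $U'$ both summands satisfy the two invertibility conditions. Thus (2) always has cost at most $12$.

Choose $m$ anchored vectors whose restrictions to $\mathcal I'$ form a basis of $\mathbb R^{\mathcal I'}$. Every lower shear is then a product of $m$ shears of the form (2), and has cost at most $12m$. Transposes of words are words, so the same holds for upper shears.

**Step 3: all maps.** Lemma 2 gives every element of $SL(H)$ at cost $O(m^2a/s)$, and a map $(Gx,y)$ adjusts the determinant. Since $m\le w/a+2$, Lemma 1 gives
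$$\delta(w)=O\!\left(\frac{(w+2a)^2}{a\mu}\right).$$
If $w\ge a$, this is $O(w^2/(a\mu))$. If $w<a$, then $\mu=a$ because $N\ge2a$, and the bound is $O(1)$.

**Step 4: one spare neuron.** For $w=N-1$ we have $s=1$ and $\mathcal I'=\mathcal I$. Suppose every vector of $\mathbb R^N$ is a sum of $\nu$ terms $U\otimes u$, with $U\in\mathbb R^a$ and $u$ anchored. Then every shear costs at most $12\nu$, so $\delta(N-1)=O(N\nu)$. Put $S=\sum_i a_i$. It remains to achieve $\nu=O(N/S)$.

If $S<3a$, take $\nu=N/a$.

If $S\ge3a$, the shortest initial group of modes with sum at least $S/3$ has sum at most $2S/3$. A product of integers that are at least $2$ is at least their sum, so $N\ge S^2/9$.

We now use Theorem 1.1 of Blomenhofer and Casarotti (2023). For an irreducible invariant affine cone of dimension $\tau$ in an irreducible complex representation of dimension $N$, it states that a generic vector is a sum of at most $N/\tau+\tau$ points of the cone. The cone of rank-one tensors is invariant under $\prod_iGL_{a_i}(\mathbb C)$ and has dimension $\tau=S-k+1\in[S/2,S]$. Its generic rank $r$ is therefore at most $11N/S$.

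The tensors $U\otimes u$ with $u$ anchored are dense in this cone. So the polynomial map that sums $r$ of them is dominant over $\mathbb C$, and its Jacobian has full rank at some real point. Its real image contains a nonempty open set $\mathcal O$. Following Blekherman and Teitler (2015), we note that $\mathcal O-\mathcal O$ is a neighbourhood of zero. Rescaling the vectors $U$ then gives all of $\mathbb R^N$ with $\nu=2r$. ∎

## Appendix C. Proof of the Upper Bounds for Graph Networks

Let $A$ be invertible and primitive. Write a state as $(x_1,\dots,x_d)$, with one vector $x_c\in\mathbb R^n$ per channel. Put
$$P_v=I-e_ve_v^T,\qquad H_v=\operatorname{im}P_v,\qquad\widehat H_v=H_v\oplus(\mathbb R^n)^{d-1}.$$
The projection $\widehat P_v$ onto $\widehat H_v$ is the mask that switches off channel $1$ at node $v$.

A **hop** $(u,r)$ from $v$ consists of a node $u$ and an integer $r\ge1$ with $(A^{-r})_{vu}\ne0$. The kernel of $P_uA^r$ is spanned by $A^{-r}e_u\notin H_v$, so $P_uA^r:H_v\to H_u$ is bijective. Hence so is $\widehat P_u(A^r\otimes I):\widehat H_v\to\widehat H_u$. A hop thus moves the spare neuron in $r$ layers without losing information.

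**Lemma 3 (Existence of Hops).** Let $Z\in\mathbb R^{n\times n}$, and let $f(r)$ be a fixed entry of $A^rZA^{-r}$. Suppose $f$ is not identically zero on $\mathbb Z$. Then for all nodes $v,u$ there is a hop $(u,r)$ from $v$ with $r\le n^3$ and $f(r)\ne0$.

*Proof.* Let $B$ be an invertible $m\times m$ matrix. By Cayley–Hamilton, a linear combination of entries of $B^r$ that vanishes at $m$ consecutive integers vanishes on $\mathbb Z$.

This applies to $h(r)=f(r)(A^{-r})_{vu}$, with $B=A\otimes A^{-1}\otimes A^{-1}$. If $h$ vanishes on $1,\dots,n^3$, it vanishes on $\mathbb Z$. By primitivity, $f(r)=0$ for all sufficiently negative $r$. The same principle with $B=A\otimes A^{-1}$ gives $f\equiv0$, a contradiction. ∎

Taking $Z=I$ shows that there is a hop of length at most $n^3$ from any node to any node.

A **tour** is a sequence of hops $(v_j,r_j)$, each from the preceding node, starting at $v_0=1$. Let $t_j=r_1+\dots+r_j$ be its length after $j$ hops, and let $J_0:H_1\to\mathbb R^n$ be the inclusion. Define
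$$J_j=P_{v_j}A^{r_j}J_{j-1},\qquad F_j=A^{-t_j}e_{v_j}e_{v_j}^TA^{r_j}J_{j-1}\in\operatorname{Hom}(H_1,\mathbb R^n).$$
Each $J_j$ is injective.

**Lemma 4 (Spanning Tour).** There is a tour of length at most $2n^4(n-1)$ whose maps $F_j$ span $\operatorname{Hom}(H_1,\mathbb R^n)$. Under the additional hypothesis of Theorem 2, length $(\gamma+1)n(n-1)$ suffices.

*Proof.* Suppose $F_1,\dots,F_j$ do not span. Choose a nonzero $Y:\mathbb R^n\to H_1$ with $\operatorname{tr}(F_iY)=0$ for $i\le j$. Put $Z=J_jYA^{-t_j}\ne0$ and $Z_r=A^rZA^{-r}$. Appending one hop $(u,r)$ gives
$$\operatorname{tr}(F_{j+1}Y)=(Z_r)_{uu}.\tag{3}$$
Appending two hops $(y,r)$ and $(u,r')$ gives
$$\operatorname{tr}(F_{j+2}Y)=(A^{r'}P_yZ_rA^{-r'})_{uu}=(Z_{r+r'})_{uu}-(A^{r'})_{uy}\,(Z_rA^{-r'})_{yu}.\tag{4}$$
If either value is nonzero, the span grows.

If $(Z_r)_{uu}\ne0$ for some $u$ and some $r\in\mathbb Z$, Lemma 3 gives a hop of length at most $n^3$ making (3) nonzero.

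Otherwise, the first term on the right of (4) always vanishes. Choose a nonzero entry of $Z$, say in row $y$. Lemma 3 gives a hop $(y,r)$ with $r\le n^3$ for which row $y$ of $Z_r$ is nonzero. For an $r'$ with $A^{r'}$ positive, expression (4) is then nonzero for some $u$. Lemma 3, applied to $P_yZ_r$, gives a hop $(u,r')$ from $y$ with $r'\le n^3$ making (4) nonzero.

So an extension of length at most $2n^3$ enlarges the span, and at most $n(n-1)$ extensions are needed.

Under the additional hypothesis, hops of lengths $1$, $\gamma$ and $\gamma+1$ exist between all nodes. If $Z_{\gamma+1}$ has a nonzero diagonal entry, use (3). Otherwise use (4) with $r=1$, $r'=\gamma$ and a nonzero entry $(y,u)$ of $Z_1A^{-\gamma}$. Either extension has length $\gamma+1$. ∎

**From the tour to all maps.** Append a closing hop to node $1$. The total length $t$ is $O(n^5)$, or $O(\gamma n^2)$ under the additional hypothesis. In each hop except the closing one, replace the mask $\widehat P_{v_j}$ by
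$$(I\otimes G_j)\,\widehat P_{v_j}\,(I\otimes G_j)^{-1}=I-e_{v_j}e_{v_j}^T\otimes(e_1-\beta_j)e_1^T,\qquad G_j=I-\beta_je_1^T,$$
where $\beta_j\in\mathbb R^d$ has first coordinate zero. The factors $I\otimes G_j^{\pm1}$ are absorbed by the neighbouring weights.

This operation erases channel $1$ at $v_j$ and adds $\beta_{j,c}$ times the erased value to channel $c$ at $v_j$. The compression of the resulting word to $\widehat H_1$ is therefore
$$x_1\mapsto Jx_1,\qquad x_c\mapsto A^t\Bigl(x_c+\sum_j\beta_{j,c}F_jx_1\Bigr)\quad(c\ge2),$$
where $J\in GL(H_1)$ does not depend on the $\beta_j$.

Let $\mathfrak L$ and $\mathfrak U$ be the groups of lower and upper shears of $H_1\oplus(\mathbb R^n)^{d-1}$. By Lemma 4, every element of $\Delta\mathfrak L$ has cost at most $t$, where $\Delta=J\oplus A^t\oplus\dots\oplus A^t$.

The matrix $A^T$ satisfies the same hypotheses, and transposes of words for $A^T$ are words for $A$. So every element of $\mathfrak U\Delta'$ obeys the same bound on cost, for a fixed invertible block diagonal $\Delta'$.

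Invertible block diagonal maps normalise both groups. The ratio of the block sizes is at most $2d$, so Lemma 2 with $m=16d+6$ gives
$$(\Delta\,\mathfrak L\,\mathfrak U\,\Delta')^m=(\Delta\Delta')^m(\mathfrak L\mathfrak U)^m=(\Delta\Delta')^m\,SL(\widehat H_1).$$
This is the set of all maps with one fixed nonzero determinant.

Finally, take a hop $(1,r)$ from node $1$, with $r\le n^3$, or with $r=1$ under the additional hypothesis. The compression of $A^r\otimes\operatorname{diag}(\lambda^{-1},\lambda,1,\dots,1)$ has determinant $\kappa\lambda^{-(n-1)}\lambda^n=\kappa\lambda$, where $\kappa\ne0$ does not depend on $\lambda$. Hence every invertible map of $\widehat H_1$ has cost $O(n^5d)$, or $O(\gamma n^2d)$ respectively. Lemma 1 completes the proof. ∎

## Appendix D. Proof of the Lower Bounds and of Rigidity

**Counting dimensions.** Suppose $\delta=\delta(w)<\infty$, and put $s=N-w\ge0$. By Lemma 1(3), every invertible $w\times w$ matrix is $RME$ for a word $M$ of length at most $\delta$. Each mask of $M$ has at most $s$ zeros, since $M$ has rank at least $w$.

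There are finitely many choices of length $L$ and masks. For each choice, the words form a semialgebraic set in which those with invertible weights are dense. Closure preserves dimension, so it suffices to consider invertible weights. With $g_l=W_l\cdots W_1$,
$$M=g_L\,(g_{L-1}^{-1}D_{L-1}g_{L-1})\cdots(g_1^{-1}D_1g_1).\tag{5}$$

In the tensor scheme, the zeros of a mask $D$ lie in a box $S_1\times\dots\times S_k$ with $|S_i|\le\min(a_i,s)$. The subgroup $\prod_i(I_{S_i}\oplus GL_{a_i-|S_i|})$ commutes with $D$. So the conjugates of $D$ by Kronecker products form a set of dimension at most
$$\sum_i\bigl(a_i^2-(a_i-|S_i|)^2\bigr)\le2\sum_ia_i\min(a_i,s).$$
By (5),
$$w^2\le\sum_ia_i^2+2(\delta-1)\sum_ia_i\min(a_i,s).\tag{6}$$
Also $\sum_ia_i^2\le kN^2/4^{k-1}\le N^2/2$. The lower bounds of Theorem 1 follow from these cases.

- If $s=0$, then (6) is impossible.
- If $s=1$, then $w\ge3N/4$, so $N^2/16\le2\delta\sum_ia_i$.
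- If $1\le s<a/2$, then $w>3N/4$ and $\sum_ia_i^2\le8w^2/9$, so $w^2\le18ka\mu\delta$.
- If $s\ge a/2$, then $\sum_ia_i^2\le2ka\mu$, so $w^2\le2ka\mu\delta$.

In the graph scheme, $g_l=A^l\otimes G$ and only the channel factor varies. The same count gives $w^2\le d^2+2(\delta-1)d\min(d,s)$. This is impossible for $s=0$. For $s=1$, using $w\ge3N/4$ and $d\le N/2$, it gives $\delta\ge5N^2/(32d)\ge n^2d/7$.

**The conditions on $A$.** If $A$ is singular, every word has rank at most $N-d<N-1$, so $\delta(N-1)=\infty$.

Suppose $A$ is not primitive, and fix any $E$ and $R$ with $w=N-1$. Since $d\ge2$, for each node $u$ there is $z_u\ne0$ such that $Ez_u$ vanishes outside node $u$.

For every $L$, some entry $(A^L)_{vu}$ is zero. As $A$ is nonnegative, no walk of length $L$ contributes to that entry, so the $(v,u)$ block of every word $M$ of length $L$ vanishes. Thus $RMEz_u$ lies in the image under $R$ of the states vanishing at node $v$. This image has dimension at most $N-d<w$.

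The matrices $RME$ therefore lie in a union of $n^2$ proper subspaces of $\mathbb R^{w\times w}$. By Lemma 1(3), $\delta(N-1)=\infty$. This completes the proofs of Theorems 1 and 2. ∎

*Proof of Proposition 1.* We adapt the level set argument of Hanin and Sellke (2017). We claim that if some hidden preactivation is nonpositive at $x$, then the network is constant on an unbounded path from $x$.

We use induction on the first layer $l$ with such a preactivation, say at neuron $j$. Let $\Omega\ni x$ be the open set on which all earlier preactivations are positive. On $\Omega$, the preactivation of layer $l$ is affine with linear part $g_l$. Choose $\xi\ne0$ with $g_l\xi=-e_j$ if $g_l$ is invertible, and with $g_l\xi=0$ otherwise. The output is constant along the ray from $x$ in direction $\xi$ while the ray stays in $\Omega$. If the ray leaves $\Omega$, an earlier preactivation vanishes at the exit point, and the induction hypothesis applies. This proves the claim.

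By translating and rescaling, take the ball to be $\|x\|\le2$. Suppose a network is within $\varepsilon$ of the invertible map $M$ there, with $2\varepsilon$ less than the least singular value of $M$. Then no point of the unit ball has the same output as a point of norm $2$.

By the claim, all hidden neurons are active on the unit ball. The network is affine there, and its linear part $g_L$ is within $2\varepsilon$ of $M$. Kronecker products form a closed set, so letting $\varepsilon\to0$ finishes the proof. ∎

## Appendix E. Proof of the Classification of Local Linear Models

*Necessity in Theorems 3 and 4.* If all factors of a word are invertible, its masks are identities and the word has the first stated form. Otherwise consider the rightmost singular factor. The product to its right is an invertible Kronecker product.

In the tensor scheme, both a singular mask and a singular Kronecker product annihilate a rank-one tensor. Its preimage is a rank-one tensor in $\ker M$.

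In the graph scheme, a singular mask $D_l$ annihilates some $e_u\otimes e_c$, whose preimage has the form $A^{-l}e_u\otimes p$ with $l\ge1$. A singular weight places a whole subspace $\mathbb R^n\otimes p$ in $\ker M$.

Transposing gives the second condition in both cases.

*Sufficiency in Theorem 3.* Kronecker products are words. Suppose $Mu=0$ and $v^TM=0$, with $u,v$ of rank one. Let $e=e_1\otimes\dots\otimes e_1$ and $P=I-ee^T$. Choose invertible Kronecker products $g,g'$ with $gu=e$ and $v^Tg'=e^T$.

Then $M=g'M'g$ with $M'=PM'P$. By Appendix B with $w=N-1$ and Lemma 1(2), $M'=PM''P$ for a word $M''$. So $M=g'PM''Pg$ is a word.

*Sufficiency in Theorem 4.* Each $A^t\otimes W$ is a word. In the other case, choose invertible $G,G'$ with $Gp=e_1$ and $q^TG'=e_1^T$. Then
$$M=(A^{t'}\otimes G')\,M'\,(A^t\otimes G),\qquad M'=\widehat P_vM'\widehat P_u .$$
Hops give bijections $\widehat H_u\to\widehat H_1$ and $\widehat H_1\to\widehat H_v$. By Appendix C and Lemma 1(2), every linear map of $\widehat H_1$ is the compression of a word. Composing the three shows that $M'=\widehat P_vM''\widehat P_u$ for a word $M''$. Since $t,t'\ge1$, the matrix $M$ is a word. ∎

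## Appendix F. Proof of the Corollaries

*Proof of Corollary 1.* Write $\rho=\rho(a_1,a_2)$. If $\operatorname{rank}M<\rho$, the bilinear map $(x,y)\mapsto M(x\otimes y)$ into $\operatorname{im}M$ is not nonsingular. So $\ker M$ contains a rank-one tensor. The same holds for $M^T$, and Theorem 3 applies.

Conversely, a nonsingular bilinear map into $\mathbb R^\rho$ induces a linear map $\mathbb R^N\to\mathbb R^\rho$, which is onto by minimality. Multiplication of polynomials shows that $\rho\le a_1+a_2-1<N$. Composing with an inclusion $\mathbb R^\rho\subset\mathbb R^N$ gives a singular matrix of rank $\rho$ with no rank-one tensor in its kernel. Every singular Kronecker product has one, so Theorem 3 excludes this matrix. ∎

*Proof of Corollary 2.* Let $m$ be the input dimension. Hanin and Sellke (2017) prove that scalar-valued ReLU networks with hidden width $m+1$ are universal, and that those with hidden widths at most $m$ are not.

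Under the stated conditions, zero padding embeds the input by a Kronecker product and leaves at least two neurons unused. In the graph case it acts only on channels. After relabelling, one unused neuron is the spare neuron of Appendix B or C.

Since $N-1\ge m+1$, we can reproduce every network of width $m+1$ on the cube, with its output at any chosen non-spare neuron. The padding is absorbed into the first weight. The selection of the output neuron, or output channel in the graph case, is absorbed into the last weight.

Conversely, if $d\le c$, or if $a_i=c_i$ for all $i$, the hidden width is at most $m$. If $a_i<c_i$ for some $i$, the first weight has a kernel, so each network is constant along a line through the centre of the cube. Such networks cannot approximate the distance to the centre. ∎
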